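\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\dist}{\mathrm{dist}}
\allowdisplaybreaks

\title{Full machine precision for simplex gradients of correctly rounded functions with a Lipschitz Hessian of rank at least two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
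\maketitle

\begin{abstract}
Gradient approximations built from function values lose accuracy in floating point arithmetic. For a function of $n$ variables with a Lipschitz Hessian and machine precision $\epsilon$, the standard analysis of the centred simplex gradient stops at an error of order $\epsilon^{2/3}$. We show that this loss can be avoided at every point where the Hessian has rank at least two, provided that the function values are correctly rounded. Given two directions of curvature, a deterministic algorithm evaluates the function at $\cO(n\log(1/\epsilon))$ floating point vectors and returns the gradient with error $\cO(\sqrt n\,\epsilon)$. An arbitrary error of size $\epsilon^{3/2}$ before rounding is allowed. For fixed $n$, the accuracy, the number of evaluations, and this tolerance are all of optimal order among deterministic algorithms. Under a rank one assumption we obtain the error $\cO(\sqrt n\,\epsilon^{8/9})$, and prove that $\cO(\epsilon)$ is impossible in the worst case. The upper bounds hold for sufficiently small $\epsilon$, with constants that depend on bounds for the smoothness and the curvature.
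\end{abstract}

\section{Introduction}\label{sec:intro}

In derivative-free optimization (DFO), the objective function is a blackbox that accepts a point and returns a number \cite{AH,CSV}. Many DFO methods turn these numbers into an approximate gradient, and the quality of that approximation limits how close they come to a stationary point. On a computer, both the point and the number are stored in floating point. It is therefore basic to ask how many digits of the gradient such a blackbox determines.

The most common approximations are simplex derivatives. On a sample set of radius $\Delta$, the simplex gradient has error $\cO(\Delta)$ and the centred simplex gradient has error $\cO(\Delta^2)$ in exact arithmetic \cite{AH,HJP}. Chen, Hare, and Wiebe \cite{CHW} give a floating point analysis that covers both. With machine precision $\epsilon$, it adds a term of order $\epsilon/\Delta$. For a function with a Lipschitz Hessian, the resulting minimal choice of $\Delta$ has order $\epsilon^{1/3}$ and the error has order $\epsilon^{2/3}$, so a third of the digits are lost. The same balance appears in the analysis of noisy finite differences \cite{BCCS,SXXN}.

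There are several ways to reduce this loss. Higher order formulae require more smoothness. Automatic differentiation \cite{GW} and the complex step \cite{ST} can reach machine precision, but they need the source code or complex arguments. Lengyel et al.\ \cite{LPKJ} use curvature to shape the sample set of a simplex gradient for noisy functions. Liptaj \cite{Lip} gives numerical evidence that averaging very many difference quotients reduces the rounding error. To our knowledge, no earlier method is proved to reach an error of order $\epsilon$ from rounded values of a function that only has a Lipschitz Hessian.

In this paper, we give such a method. It applies when the values are correctly rounded, or are accurate to $\epsilon^{3/2}$ before they are rounded, and the Hessian has rank at least two. No arithmetic or genericity condition is placed on the point or on the gradient. We also show that rank two is the exact threshold for a uniform error of order $\epsilon$. For correctly rounded values and fixed $n$, the orders obtained in Theorems \ref{thm:main}, \ref{thm:lower}, and \ref{thm:rank} are listed below.
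\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Hessian at the point & Choice of $\Delta$ & Error attained & Worst-case lower bound\\ \hline
no rank assumption & $\epsilon^{1/3}$ & $\epsilon^{2/3}$ (known, e.g., \cite{CHW}) & $\epsilon^{2/3}$\\
rank at least one & $\epsilon^{4/9}$ & $\epsilon^{8/9}$ & not $\cO(\epsilon)$\\
rank at least two & $\epsilon^{1/2}$ & $\epsilon$ & $\epsilon$\\ \hline
\end{tabular}
\end{center}
The last two rows cost $\cO(n\log(1/\epsilon))$ evaluations. We prove that $\cO(n)$ evaluations cannot improve on the order $\epsilon^{2/3}$, and that a sample set fixed in advance needs at least order $\epsilon^{-1/2}$ points to reach the order $\epsilon$. The results are asymptotic. Our constants are too large to certify an improvement in IEEE double precision.

The method uses the fact that a rounded value reveals exactly on which side of each rounding boundary the true value lies. We keep a quadratic model and evaluate the function where the model is very close to a boundary. The answer tells us whether the model is too high or too low. The main step is to prove that curvature places such floating point vectors in every ball of radius $C\sqrt\epsilon$, for a constant $C$, and that they can be found quickly.

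Several ingredients have antecedents. Arguments at which a \emph{known} function is close to a floating point number or a rounding boundary are used in Gal's accurate tables \cite{Gal}, and are enumerated by lattice reduction in \cite{BH,SLZ}; see also \cite{Elk}. Adaptive thresholds give geometric convergence in one-bit sensing \cite{BFNPW}, where the thresholds can be set freely. Replacing a slope by a nearby rational is classical in lattice point problems \cite{Hux}. Finally, the vertices of the convex hull of a smooth convex body in $\R^d$, digitized with step $h$, lie within $\cO(h^{2d/(d+1)})$ of its boundary \cite{BL,LCR}. For $d=2,3$, these are the exponents $4/3$ and $3/2$ that occur below. Our construction also covers saddles, and we use it to recover an unknown function.

Section \ref{sec:defs} describes the blackbox and recalls the centred simplex gradient. Section \ref{sec:fpe} shows how to remove most of the floating point error from a function value. Section \ref{sec:main} derives the error bound for the gradient and the choice of $\Delta$, and gives examples. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} lists the questions left open.

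\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm and the operator norms that it induces. We write $\sigma_{\min}$ for the smallest singular value, $e_i$ for the coordinate vectors, and $B_d(x)$ for the closed ball with centre $x$ and radius $d$. A \emph{quadratic} is a polynomial of degree at most two.

Two rational constants $0<\mu\le1/4$ and $\nu\ge1$ are fixed throughout. The letters $C$ and $t_0$ denote positive constants that depend only on $\mu$ and $\nu$, and may change from line to line.

\section{Simplex derivatives and rounded function values}\label{sec:defs}

We begin with the number system, the functions, and the blackbox. As is customary, overflow and underflow are ignored.

\begin{definition}[Floating point numbers and rounding boundaries]
For an integer $t\ge9$, let $\epsilon=2^{-t}$ and
\[
\F=\{a2^e: a,e\in\Z,\ |a|\le2^t\}.
\]
The map $\fl:\R\to\F$ rounds to a nearest element, with any fixed rule for ties. The set $\M$ of \emph{rounding boundaries} consists of $0$ and the midpoints of consecutive elements of $\F$.
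\end{definition}

Both $\F$ and $\M$ are invariant under multiplication by powers of two. The set $\F$ contains $\epsilon\Z\cap[-1,1]$ and coincides with $\epsilon\Z$ on $[1/2,1]$. For all $s\in\R$ and $\tau\in\M$,
\begin{equation}\label{eq:side}
\fl(s)>\tau\ \Longrightarrow\ s\ge\tau,\qquad\quad \fl(s)\le\tau\ \Longrightarrow\ s\le\tau.
\end{equation}
In the interval $\pm[2^{e-1},2^e]$, the rounding boundaries are the odd multiples of $2^{e-t-1}$, and the endpoints are even multiples. Hence
\begin{align}
\dist(s,\M)&\le\epsilon|s| &&\text{for all } s\in\R,\label{eq:rel}\\
\dist(s,\M)&\le\dist(s-2^{e-t-1},\Z) &&\text{if } 2^{e-1}\le|s|\le2^e \text{ and } e\le t.\label{eq:binade}
\end{align}

Let $\mathcal U_r$ be the set of $n\times r$ matrices whose columns have the form $e_i$ or $e_i+e_j$ with $i\ne j$. For $r\le2$, each $U\in\mathcal U_r$ satisfies $\|U\|\le2$.

\begin{definition}[Function classes]\label{def:class}
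Let $y_0\in[-3/4,3/4]^n$ and $B=B_{1/8}(y_0)$. The class $\cF_0(y_0)$ consists of all $f\in\mathcal C^2(B)$ such that, for all $y,y'\in B$,
\[
|f(y)|\le\tfrac78,\quad\|\nabla f(y)\|\le\nu,\quad\|\nabla^2f(y)\|\le\nu,\quad\|\nabla^2f(y)-\nabla^2f(y')\|\le\nu\|y-y'\|.
\]
For $r\in\{1,2\}$ and $U\in\mathcal U_r$, the class $\cF_r(y_0,U)$ consists of all $f\in\cF_0(y_0)$ with
\[
\sigma_{\min}\left(U^\top\nabla^2f(y_0)U\right)\ge\mu .
\]
\end{definition}

The numbers $3/4$, $1/8$, and $7/8$ only fix the units. The variables and values can be rescaled by powers of two, and our algorithm only samples a neighbourhood of $y_0$ that shrinks with $\epsilon$. If $n\ge2$ and $\nabla^2f(y_0)\succeq\mu I$, then $U=[e_1\ e_2]$ is a valid choice. In general, the last condition is a quantitative rank condition.

\begin{lemma}\label{lem:rank}
Let $r\in\{1,2\}$. A symmetric matrix $H$ has rank at least $r$ if and only if $U^\top HU$ is invertible for some $U\in\mathcal U_r$.
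\end{lemma}
\begin{proof}
Sufficiency is clear. For necessity, note that a quadratic form that vanishes at all $e_i$ and $e_i+e_j$ is zero. So if $H\neq0$, then one of these vectors $a$ has $a^\top Ha\ne0$. If $H$ has rank at least two, then $(a^\top Ha)H-(Ha)(Ha)^\top\neq0$. Hence one of these vectors $b$ has $(a^\top Ha)(b^\top Hb)-(a^\top Hb)^2\ne0$, and we take $U=[a\ b]$.
\end{proof}

\begin{definition}[Blackbox]\label{def:box}
Let $0\le\eta\le\epsilon$. A \emph{blackbox for $f$ with internal error $\eta$} returns
\[
\overline f(y)=\fl\big(f(y)+\xi(y)\big)\qquad\text{for } y\in\F^n\cap B,
\]
where $\xi$ is an arbitrary unknown function with $|\xi|\le\eta$.
\end{definition}

The case $\eta=0$ is correct rounding. The case $\eta=\epsilon$ allows arbitrary errors of order $\epsilon$, as in \cite{CHW}.

\subsection{Error bound for the centred simplex gradient}

Only one simplex derivative is needed.

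\begin{definition}[Centred simplex gradient]
Let $\Y=\{y\pm\Delta e_i:i=1,\ldots,n\}$. For $\widehat f:\Y\to\R$, the \emph{centred simplex gradient} $\nabla_{CS}\widehat f(\Y)$ is the vector with entries $\big(\widehat f(y+\Delta e_i)-\widehat f(y-\Delta e_i)\big)/(2\Delta)$.
\end{definition}

The following bound is standard \cite{BCCS,CHW,HJP}.

\begin{lemma}\label{lem:csg}
Suppose that $f\in\cF_0(y_0)$, $\Y\subseteq B$, and $|\widehat f-f|\le\gamma$ on $\Y$. Then
\[
\big\|\nabla_{CS}\widehat f(\Y)-\nabla f(y)\big\|\le\sqrt n\left(\frac{\nu}{6}\Delta^2+\frac\gamma\Delta\right).
\]
\end{lemma}
\begin{proof}
On $\Y$, the function $\widehat f$ is within $\nu\Delta^3/6+\gamma$ of the second order Taylor polynomial of $f$ at $y$. Centred differences are exact for quadratics.
\end{proof}

\section{Floating point errors in function evaluations}\label{sec:fpe}

Taking $\widehat f=\overline f$ in Lemma \ref{lem:csg} gives $\gamma$ of order $\epsilon$. In this section, we construct much better values $\widehat f$ from the same blackbox. We use the integers
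\[
N=2^{\lfloor t/2\rfloor},\quad \lambda=\lceil8\max\{\nu,1/\mu\}\rceil,\quad \rho_0=170\lambda^2N,\quad\rho=40\rho_0,\quad S=54\rho,
\]
and the tolerances
\[
\delta_1=N^{-2/3},\qquad\delta_2=N^{-1}.
\]
Note that $1/2\le N^2\epsilon\le1$. A quadratic $P$ on $\R^r$ is called \emph{admissible} if all singular values of $N^2\nabla^2P$ lie in $[1/\lambda,\lambda]$. This property is unchanged by translating the argument or adding a constant. We say that a point can be found \emph{efficiently} if, for $P$ with rational coefficients, it can be found in time polynomial in $t$ and the bit length of $P$.

\subsection{Nearly integer values of quadratics}

The first two lemmas find an integer point at which an admissible quadratic is nearly an integer. They hold for every choice of its constant and linear terms. We start with one variable.

\begin{lemma}\label{lem:one}
Let $P$ be admissible on $\R$. Then there is $z\in\Z$ with $|z|\le4\lambda N$ and $\dist(P(z),\Z)\le5\lambda^2\delta_1$. It can be found efficiently.
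\end{lemma}
\begin{proof}
Write $P(x)=c+gx+hx^2/(2N^2)$, where $1/\lambda\le|h|\le\lambda$. By Dirichlet's theorem \cite{HW}, there are coprime integers $p,q$ with $1\le q\le N^{2/3}$ and $|qg-p|\le N^{-2/3}$. They are given by the continued fraction of $g$. Let
\[
R(x)=P(x)-\frac{px}{q}\qquad\text{and}\qquad \ell=\left\lceil N\sqrt{2\lambda/q}\right\rceil\le\frac{3\lambda N}{\sqrt q}.
\]
Then $|R(\ell)+R(-\ell)-2R(0)|=|h|\ell^2/N^2\ge2/q$. So one of $R(\pm\ell)$ differs from $R(0)$ by at least $1/q$, and a number $a/q$ with $a\in\Z$ lies between the two. Bisection gives an integer $i$ such that $[i,i+1]\subseteq[-\ell,\ell]$ contains a point $x$ with $R(x)=a/q$.

Choose $z\in\{i+1,\ldots,i+q\}$ with $pz\equiv-a\pmod q$. Then $|z-x|\le q$. Since $q^{3/2}\le N$, both $|x|$ and $|z|$ are at most $4\lambda N/\sqrt q$. As $(pz+a)/q$ is an integer, the mean value theorem gives
\[
\dist(P(z),\Z)\le|R(z)-R(x)|\le q\left(\left|g-\frac pq\right|+\frac{4\lambda^2}{N\sqrt q}\right)\le5\lambda^2N^{-2/3}.\qedhere
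\]
\end{proof}

In two variables, the points with a prescribed residue form a lattice coset. This coset contains much shorter steps, which leads to a better bound.

\begin{lemma}\label{lem:two}
Let $P$ be admissible on $\R^2$. Then there is $z\in\Z^2$ with $\|z\|\le\rho_0$ and $\dist(P(z),\Z)\le84\lambda^3\delta_2$. It can be found efficiently.
\end{lemma}
\begin{proof}
Write $P(x)=c+g^\top x+x^\top Hx/(2N^2)$ with $H$ symmetric.

\textbf{Step 1: a rational slope.} Choose $p\in\Z^2$ with $p_1$ odd and $|p_i-Ng_i|\le1$ for $i=1,2$. Let $R(x)=P(x)-p^\top x/N$. Then
\[
N^2\nabla R(x)=H(x-x_0),\qquad\text{where } x_0=NH^{-1}(p-Ng)\ \text{ and }\ \|x_0\|\le\sqrt2\lambda N.
\]

\textbf{Step 2: a short lattice vector.} As $p_1$ is odd and $N$ is a power of two, $p^\top z$ takes every residue modulo $N$. So the lattice $\Gamma=\{z\in\Z^2:p^\top z\equiv0\pmod N\}$ has determinant $N$. Let $v$ be a shortest nonzero vector of $\Gamma$. By Minkowski's theorem \cite{HW}, $1\le\|v\|^2\le2N$. Let $\ell=\lceil N/\|v\|^2\rceil$ and $s=\ell\|v\|$. Then $N\le\ell\|v\|^2\le2N$, and so
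\begin{equation}\label{eq:s}
s\ge\|v\|,\qquad s\ge\frac N{\|v\|},\qquad s^2\ge N,\qquad s\le s\|v\|\le2N.
\end{equation}
A coset of $\Gamma$ lies on lines parallel to $v$ that are $N/\|v\|$ apart, and its points on each line are $\|v\|$ apart. Hence every point of $\R^2$ is within distance $s$ of every coset.

\textbf{Step 3: a ball on which $R$ increases along $v$.} Let $v^\perp$ be $v$ rotated by a right angle. Some $w\in\{\pm v,\pm v^\perp\}$ satisfies $w^\top Hv\ge\|v\|\|Hv\|/\sqrt2$. Let $K=14\lambda^2$ and $x_1=x_0+4K\ell w$. For $x\in B_{2Ks}(x_1)$, we have $\|x-x_0\|\le6Ks$, and
\begin{equation}\label{eq:slope}
N^2\|\nabla R(x)\|\le6K\lambda s,\qquad
N^2\nabla R(x)^\top v\ge\left(2\sqrt2-2\right)Ks\|Hv\|\ge\frac{Ks\|v\|}{2\lambda}.
\end{equation}

\textbf{Step 4: crossing a level curve.} Let $a=\lfloor NR(x_1)\rfloor$. By Step 2, there is $z_1\in\Z^2$ with $p^\top z_1\equiv-a\pmod N$ and $\|z_1-x_1\|\le s$. For real $j$ with $|j|\le K\ell$, the point $z_1+jv$ lies in $B_{2Ks}(x_1)$. Define $\psi(j)=R(z_1+jv)-a/N$. By \eqref{eq:s} and \eqref{eq:slope},
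\[
|\psi(0)|\le\frac1N+\frac{6K\lambda s^2}{N^2}\le\frac{85\lambda^3s^2}{N^2}
\qquad\text{and}\qquad
\frac{Ks\|v\|}{2\lambda N^2}\le\psi'(j)\le\frac{168\lambda^3}{N}.
\]
On each of $[-K\ell,0]$ and $[0,K\ell]$, the function $\psi$ therefore increases by at least $K^2s^2/(2\lambda N^2)=98\lambda^3s^2/N^2$. So $\psi$ has a zero in $[-K\ell,K\ell]$, and an integer $j$ nearest to this zero satisfies $|\psi(j)|\le84\lambda^3/N$.

Let $z=z_1+jv$. Since $v\in\Gamma$, the number $P(z)-\psi(j)=(p^\top z+a)/N$ is an integer. Moreover, $\|z\|\le\sqrt2\lambda N+12KN\le\rho_0$.

The vector $v$ is found by Lagrange--Gauss reduction, the point $z_1$ by choosing the nearest line and then the nearest coset point on it, and the integer $j$ by bisection. Each of these takes polynomial time.
\end{proof}

\subsection{Sample points near a rounding boundary}

Let $\X=\{0,\pm1\}$ if $r=1$, and $\X=\{0,\pm e_1,\pm e_2,e_1+e_2\}$ if $r=2$. This set has $3r$ points and is poised for quadratic interpolation. For $L>0$ and a quadratic $D$ on $\R^r$, define
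\[
|D|_L=\max\{|D(x)|:x\in L\X\}.
\]

\begin{lemma}\label{lem:interp}
Every quadratic $D$ satisfies $\|\nabla^2D\|\le8|D|_L/L^2$, and $\|\nabla D(x)\|\le18|D|_L/L$ for $\|x\|\le2L$.
\end{lemma}
\begin{proof}
First and second differences on $L\X$ bound each entry of $\nabla D(0)$ by $|D|_L/L$, and each entry of $\nabla^2D$ by $4|D|_L/L^2$. Both claims follow, since $\sqrt2+16\le18$.
\end{proof}

The spacing of $\M$ changes at each power of two. The next lemma accounts for this, so that no function value has to be excluded.

\begin{lemma}\label{lem:boundary}
Let $r\in\{1,2\}$ and let $P$ be admissible on $\R^r$. Suppose that $|P|\le2^t$ and $\|\nabla P\|\le3\nu$ on $B_\rho(0)$. Then there is $z\in\Z^r\cap B_\rho(0)$ with
\[
\dist(P(z),\M)\le C_1\delta_r,
\]
where $C_1$ depends only on $\mu$ and $\nu$. It can be found efficiently.
\end{lemma}
\begin{proof}
\textbf{Case I:} $|P(0)|\le12\nu\rho$. Take $z=0$. By \eqref{eq:rel}, we have $\dist(P(0),\M)\le12\nu\rho\epsilon\le C/N\le C\delta_r$.

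\textbf{Case II:} $|P(0)|>12\nu\rho$. On $B_\rho(0)$, the values of $P$ lie between $\frac34P(0)$ and $\frac54P(0)$. This interval contains at most one number of the form $\pm2^e$. Call it $b$, and let $b=0$ if there is none.

Let $L=20\rho_0$ and choose $x\in L\X$ that maximizes $|P(x)-b|$. As $P$ is not constant, $|P-b|_L>0$. The ball $B_{\rho_0}(x)$ lies in $B_{2L}(0)=B_\rho(0)$. By Lemma \ref{lem:interp},
\[
|P-b|\ge\left(1-\tfrac{18}{20}\right)|P-b|_L>0\qquad\text{on } B_{\rho_0}(x).
\]
Hence $P$ maps $B_{\rho_0}(x)$ into a single interval $\pm[2^{e-1},2^e]$ with $e\le t$. Apply Lemma \ref{lem:one} or Lemma \ref{lem:two} to $P(x+\cdot)-2^{e-t-1}$, and use \eqref{eq:binade}.
\end{proof}

\subsection{Removing floating point error from a function value}

Let $y\in\epsilon\Z^n$ and $U\in\mathcal U_r$. We measure arguments and values in units of $\epsilon$ by setting
\[
F(x)=\frac{f(y+\epsilon Ux)}\epsilon\quad(x\in\R^r),\qquad \overline F(z)=\frac{\overline f(y+\epsilon Uz)}\epsilon\quad(z\in\Z^r).
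\]

\begin{definition}[Refined function value]\label{def:refine}
For an integer $k\ge0$, define quadratics $P_0,\ldots,P_k$ through their values on $S\X$ as follows.
\begin{enumerate}
\item For each $x\in S\X$, let $P_0(x)$ be an integer nearest to $\overline F(x)$.
\item For $j=0,\ldots,k-1$ and each $x\in S\X$:
\begin{enumerate}
\item apply Lemma \ref{lem:boundary} to $P_j(x+\cdot)$ to find $z\in\Z^r\cap B_\rho(x)$ and $\tau\in\M$ with $|P_j(z)-\tau|\le C_1\delta_r$;
\item evaluate $\overline F(z)$, and let $\sigma=1$ if $\overline F(z)>\tau$ and $\sigma=-1$ otherwise;
\item let $P_{j+1}(x)=P_j(x)+\frac\sigma3\left(\frac23\right)^j$.
\end{enumerate}
\end{enumerate}
The \emph{refined function value} is $\widehat f_k(y)=\epsilon P_k(0)$.
\end{definition}

\begin{theorem}[Error bound of the refined function value]\label{thm:value}
Let $r\in\{1,2\}$, $t\ge t_0$, and $k\ge0$. Suppose that $f\in\cF_r(y_0,U)$ is given by a blackbox with internal error $\eta\le\epsilon$. Suppose that $y\in\epsilon\Z^n$ and $\|y-y_0\|\le\mu/(8\nu)$. Then $\widehat f_k(y)$ is well defined, and
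\[
\big|\widehat f_k(y)-f(y)\big|\le\left(\tfrac23\right)^k\epsilon+C\epsilon^{\alpha_r}+\tfrac32\eta,\qquad\text{where }\alpha_1=\tfrac43\text{ and }\alpha_2=\tfrac32.
\]
It is obtained from $3r(k+1)$ evaluations. The quadratics $P_j$ are computed in time polynomial in $t$ and $k$.
\end{theorem}
\begin{proof}
We have $\|y-y_0\|\le1/32$ and $S\epsilon\le C\sqrt\epsilon$. For large $t$, it follows that $y+\epsilon Ux\in B$ whenever $\|x\|\le2S$. If $x$ is an integer vector, then this point belongs to $\epsilon\Z^n\cap[-1,1]^n\subseteq\F^n$, so the blackbox accepts it.

Let $T$ be the second order Taylor polynomial of $F$ at $0$. The singular values of $U^\top\nabla^2f(y)U$ lie in $[\mu/2,4\nu]$. Those of $N^2\nabla^2T=N^2\epsilon\,U^\top\nabla^2f(y)U$ therefore lie in $[2/\lambda,\lambda/2]$. The Hessian of $F$ is Lipschitz with constant $8\nu\epsilon^2$, so $|F-T|\le\frac43\nu\epsilon^2(2S)^3\le C/N$ on $B_{2S}(0)$. Define
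\[
\omega=C_1\delta_r+\max_{B_{2S}(0)}|F-T|+\frac\eta\epsilon\le C\delta_r+\frac\eta\epsilon,
\]
which is at most $2$ for large $t$. With $E_j=(2/3)^j$, we prove by induction that
\begin{equation}\label{eq:inv}
|T-P_j|_S\le E_j+\tfrac32\omega .
\end{equation}
For $j=0$, this holds because $|P_0-\overline F|\le1/2$ and $|\overline F-F|\le1/2+\eta/\epsilon$ on $S\X$.

Suppose that \eqref{eq:inv} holds for $j$, and let $D=T-P_j$. We first check that Lemma \ref{lem:boundary} applies. Since $|D|_S\le4$, Lemma \ref{lem:interp} gives $N^2\|\nabla^2D\|\le32N^2/S^2\le1/\lambda$. Thus $P_j$ is admissible. For large $t$, we also have on $B_{2S}(0)$
\[
\|\nabla P_j\|\le2\nu+8\nu\epsilon S+\frac{72}S\le3\nu
\qquad\text{and}\qquad
|P_j|\le\tfrac78\,2^t+4+6\nu S\le2^t.
\]
For $x\in S\X$, the ball $B_\rho(x)$ lies in $B_{2S}(0)$. So Step 2(a) can be carried out. None of these conditions on $t$ depends on $j$.

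Fix $x\in S\X$, and let $z,\tau,\sigma$ be as in Step 2. Since $\epsilon\tau\in\M$, \eqref{eq:side} gives $\sigma(F(z)-\tau)\ge-\eta/\epsilon$. Therefore,
\[
\sigma D(z)=\sigma\big(T(z)-F(z)\big)+\sigma\big(F(z)-\tau\big)+\sigma\big(\tau-P_j(z)\big)\ge-\omega.
\]
By Lemma \ref{lem:interp}, $|D(x)-D(z)|\le18\rho|D|_S/S=|D|_S/3$. Together with \eqref{eq:inv}, this gives
\[
-\tfrac13E_j-\tfrac32\omega\le-\omega-\tfrac13|D|_S\le\sigma D(x)\le E_j+\tfrac32\omega.
\]
As $\sigma(T-P_{j+1})(x)=\sigma D(x)-E_j/3$, we obtain $|(T-P_{j+1})(x)|\le\frac23E_j+\frac32\omega$. This proves \eqref{eq:inv} for $j+1$.

The error bound follows from \eqref{eq:inv}, because $\epsilon T(0)=f(y)$ and $\epsilon\delta_r\le C\epsilon^{\alpha_r}$. Step 1 and each round of Step 2 use $3r$ evaluations. The coefficients of each $P_j$ are rationals with $\cO(t+k)$ bits, which gives the claim on the running time.
\end{proof}

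\section{General error bound and choice of $\Delta$}\label{sec:main}

We now form the centred simplex gradient of the refined values. This gives the main result.

\begin{theorem}[Error bound of the refined centred simplex gradient]\label{thm:main}
There are constants $C$ and $t_0$, depending only on $\mu$ and $\nu$, for which the following holds. Let $r\in\{1,2\}$, $t\ge t_0$, and $k\ge0$. Suppose that $f\in\cF_r(y_0,U)$ is given by a blackbox with internal error $\eta\le\epsilon$. Then a deterministic algorithm that knows $y_0,U,\mu,\nu,\eta$ uses at most $6rn(k+1)$ evaluations and returns a vector $\widehat g$ with
\[
\|\widehat g-\nabla f(y_0)\|\le C\sqrt n\left(2^{-k/3}\epsilon^{2/3}+\epsilon^{\beta_r}+\eta^{2/3}\right),\qquad\text{where }\beta_1=\tfrac89\text{ and }\beta_2=1.
\]
In particular, if $r=2$ and $\eta\le\epsilon^{3/2}$, then $12n(t+1)$ evaluations give
\[
\|\widehat g-\nabla f(y_0)\|\le3C\sqrt n\,\epsilon.
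\]
\end{theorem}
\begin{proof}
If $\sqrt n\,\epsilon>\mu/(8\nu)$, then $\widehat g=0$ satisfies the bound. Otherwise, let $y$ be a point of $\epsilon\Z^n$ nearest to $y_0$, so that $\|y-y_0\|\le\sqrt n\,\epsilon/2\le\mu/(16\nu)$. Let
\[
\gamma=2^{-k/2}\epsilon+\epsilon^{\alpha_r}+\eta,
\]
and choose a power of two $\Delta$ with
\begin{equation}\label{eq:delta}
\tfrac12\gamma^{1/3}\le\Delta\le2\gamma^{1/3}.
\end{equation}
Since $\epsilon^{3/2}\le\gamma\le3\epsilon$, we have $\Delta\in\epsilon\Z$ and, for large $t$, $\Delta\le\mu/(16\nu)$. So Theorem \ref{thm:value} applies at all $2n$ points of $\Y=\{y\pm\Delta e_i\}$. As $2/3\le2^{-1/2}$, it gives $|\widehat f_k-f|\le C\gamma$ on $\Y$.

Let $\widehat g=\nabla_{CS}\widehat f_k(\Y)$. By Lemma \ref{lem:csg},
\[
\|\widehat g-\nabla f(y_0)\|\le\sqrt n\left(\frac\nu6\Delta^2+\frac{C\gamma}\Delta\right)+\nu\|y-y_0\|\le C\sqrt n\,\gamma^{2/3}.
\]
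The first claim follows from the subadditivity of $s\mapsto s^{2/3}$. The second is the case $k=t$.
\end{proof}

For $\eta=0$ and $k=t$, the choice \eqref{eq:delta} has order $\epsilon^{4/9}$ if $r=1$ and order $\epsilon^{1/2}$ if $r=2$. For $\eta=\epsilon$, it has the order $\epsilon^{1/3}$ found in \cite{CHW}.

\begin{remark}
The algorithm does its own arithmetic exactly, on rationals with $\cO(t+k)$ bits. The function is only accessed through the $t$-bit blackbox. Rounding $\widehat g$ to $\F^n$ at the end adds an error of at most $\epsilon\|\widehat g\|$, which only changes $C$.
\end{remark}

\begin{remark}
If $U$ is not known, then $\cO(n^2)$ further evaluations find a substitute. Second differences of $\overline f$ with a step of order $\epsilon^{1/3}$ give every entry of $\nabla^2f(y_0)$ within $C(\epsilon^{1/3}+\sqrt n\,\epsilon)$. Choose $U\in\mathcal U_r$ to maximize $\sigma_{\min}(U^\top\widehat HU)$ for the resulting matrix $\widehat H$. For small $\epsilon$, this choice satisfies Definition \ref{def:class} with $\mu/2$ in place of $\mu$.
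\end{remark}

Two examples illustrate the result. The first concerns DFO itself.

\begin{example}[Locating a minimizer]
Let $n\ge2$, $\eta\le\epsilon^{3/2}$, and $\nabla f(y^*)=0$ with $y^*\in[-1/2,1/2]^n$. Suppose that the four bounds defining $\cF_0$, and $\nabla^2f\succeq\mu I$, hold on $B_{1/4}(y^*)$. Then Theorem \ref{thm:main} applies with $U=[e_1\ e_2]$ and $k=t$ at every $y\in B_{1/8}(y^*)$. Let $y^+$ be a point of $\epsilon\Z^n$ nearest to $y-\widehat g/\nu$. The exact gradient step contracts by the factor $1-\mu/\nu$, so
\[
\|y^+-y^*\|\le\left(1-\frac\mu\nu\right)\|y-y^*\|+C\sqrt n\,\epsilon.
\]
If $\sqrt n\,\epsilon$ is small, then the iterates stay in $B_{1/8}(y^*)$, and after $\cO(t)$ steps they are within $C\sqrt n\,\epsilon$ of $y^*$. This holds although $\overline f$ may be constant on a ball about $y^*$ with radius of order $\sqrt\epsilon$.
\end{example}

\begin{example}[Normals and curvatures of a digitized surface]
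Let $n=2$, $y_0\in\epsilon\Z^2$, and $f\in\cF_2(y_0,I)$. The graph of $f$ then has nonzero Gaussian curvature, of either sign, above $y_0$. Suppose that we only know which points of $\epsilon\Z^3$ lie on or below the graph. With $y=y_0$, this amounts to knowing $\lfloor F(z)\rfloor$ at integer points $z$.

In Definition \ref{def:refine}, let $P_0$ interpolate $\lfloor F\rfloor$, take $z$ and $\tau\in\Z$ from Lemma \ref{lem:two}, and let $\sigma=1$ exactly when $\lfloor F(z)\rfloor\ge\tau$. Then $|P_0-F|\le1$ on $S\X$ and $\sigma(F(z)-\tau)\ge0$. These are the only properties of the data used to prove \eqref{eq:inv}. Hence $|T-P_t|_S\le C\epsilon^{1/2}$, and Lemma \ref{lem:interp} gives
\[
\|\nabla P_t(0)-\nabla f(y_0)\|\le C\epsilon,\qquad\|\epsilon^{-1}\nabla^2P_t-\nabla^2f(y_0)\|\le C\epsilon^{1/2}.
\]
So the normal is determined within $\cO(\epsilon)$ and the principal curvatures within $\cO(\epsilon^{1/2})$. The rates proved for digital integral invariants, which do not require nonzero curvature, are $\cO(\epsilon^{2/3})$ and $\cO(\epsilon^{1/3})$ \cite{LCL}.
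\end{example}

\section{Lower bounds}\label{sec:lower}

Here, an \emph{algorithm} is any deterministic rule that evaluates $\overline f$ at finitely many points of $\F^n\cap B$ and returns a vector in $\R^n$. Its computation is unrestricted. It is \emph{nonadaptive} if its points do not depend on the values returned. This includes every simplex derivative over a fixed sample set. The \emph{error} of an algorithm on a class is the supremum of the distance from its output to $\nabla f(y_0)$, over all $f$ in the class and all $\xi$ with $|\xi|\le\eta$.

We follow the usual approach of constructing functions that return the same data \cite{TWW}. For $b\in\R^n$, let
\[
\phi_b(x)=(b^\top x)\max\{1-\|x\|^2,0\}^4.
\]
This function is $\mathcal C^3$. There is an absolute constant $c_0>0$ such that $\phi_b$ and its first three derivatives have norm at most $1/4$ whenever $\|b\|\le c_0$. For such $b$ and $0<d\le1/8$, let $\phi_{b,d}(y)=d^3\phi_b((y-y_0)/d)$. This function vanishes outside $B_d(y_0)$, its first three derivatives have norm at most $1/4$, and
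\[
|\phi_{b,d}|\le d^3/4,\qquad\nabla\phi_{b,d}(y_0)=d^2b,\qquad\nabla^2\phi_{b,d}(y_0)=0.
\]
We abbreviate $\varphi_d=\phi_{c_0e_1,d}$. If $f+\varphi_d$ and $f-\varphi_d$ belong to a class and give an algorithm the same data, then its error on that class is at least $c_0d^2$.

\subsection{Accuracy and number of evaluations}

Each of the three terms in Theorem \ref{thm:main} for $r=2$ has a counterpart in the following bound.

\begin{theorem}[Lower bounds for rank two]\label{thm:lower}
Let $n\ge2$ and $m\ge1$. On $\cF_2(y_0,[e_1\ e_2])$, every algorithm that uses at most $m$ evaluations has error at least
\[
c_0\max\left\{2^{-m/n}\epsilon^{2/3},\ \epsilon,\ \eta^{2/3}\right\}.
\]
The last two terms remain valid with no bound on the number of evaluations. If the algorithm is nonadaptive, then its error is also at least $c_0(\epsilon/m)^{2/3}$.
\end{theorem}
\begin{proof}
Let $f_0(y)=\frac58+\frac14\|y-y_0\|^2$. For $0\le s\le\epsilon$, every function $f_0+s+\phi_{b,d}$ belongs to the class and takes its values in $(1/2,7/8)$. In this range, $\F$ coincides with $\epsilon\Z$ and $\M$ with $\epsilon(\frac12+\Z)$. We take $\xi=0$ unless stated otherwise.

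For the first term, let $d=\epsilon^{1/3}$ and consider all $f_0+\phi_{b,d}$ with $\|b\|\le c_0$. At any fixed point, their values lie in an interval of length $\epsilon/2$, so at most two answers are possible. The algorithm thus has at most $2^m$ outputs on this family. The gradients at $y_0$ fill a ball of radius $c_0\epsilon^{2/3}$. By comparing volumes, $2^m$ balls can only cover it if their common radius is at least $c_02^{-m/n}\epsilon^{2/3}$.

For the second term, let $d=\epsilon^{1/2}$. On $B_d(y_0)$, we have $|f_0\pm\varphi_d-\frac58|\le\epsilon/4+\epsilon^{3/2}/4<\epsilon/2$, so both functions round to $5/8$. Elsewhere they are equal.

For the third term, let $\eta>0$ and $d=\eta^{1/3}$. The functions $f_0\pm\varphi_d$ with $\xi=\mp\varphi_d$ give the same data.

Finally, suppose that the points $y_1,\ldots,y_m$ are fixed. For each $i$, the shifts $s\in[0,\epsilon)$ with $\dist(f_0(y_i)+s,\M)\le\epsilon/(4m)$ form a set of measure $\epsilon/(2m)$. Choose $s$ outside all $m$ of these sets, and let $d=(\epsilon/m)^{1/3}$. Then $f_0+s\pm\varphi_d$ have the same rounded values at every $y_i$.
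\end{proof}

\begin{remark}
Fix $n$, and suppose that a family of algorithms has error $\cO(\epsilon)$ as $t\to\infty$. Theorem \ref{thm:lower} forces $\eta=\cO(\epsilon^{3/2})$ and $m\ge nt/3-\cO(1)$. Theorem \ref{thm:main} attains this error with $\eta\le\epsilon^{3/2}$ and $m=12n(t+1)$. A nonadaptive family needs $m$ of order at least $\epsilon^{-1/2}=2^{t/2}$.
\end{remark}

\subsection{The rank of the Hessian}

It remains to show that the rank assumption cannot be weakened. We use Kronecker's theorem \cite[Chapter XXIII]{HW}: if $s_0,\ldots,s_J$ are linearly independent over $\mathbb Q$ and $q>0$, then the line $\{(Ws_0,\ldots,Ws_J):W\in\R\}$ is dense in the torus $(\R/q\Z)^{J+1}$. Its translates are then dense too. By compactness, for each nonempty open subset of the torus there is a length such that every interval of that length contains a $W$ whose image lies in the subset.

\begin{theorem}[Lower bounds for rank zero and rank one]\label{thm:rank}
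Let $n\ge1$, $\eta=0$, and $y_0=(3/4,\ldots,3/4)$. Allow any number of evaluations.
\begin{enumerate}
\item Every algorithm has error at least $c_0\epsilon^{2/3}$ on $\cF_0(y_0)$.
\item For every integer $A\ge1$, there is $t_A$ such that, for all $t\ge t_A$, every algorithm has error at least $c_0A^2\epsilon$ on $\cF_1(y_0,e_1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, let $d=\epsilon^{1/3}$. Both functions $\frac58\pm\varphi_d$ round to $5/8$ everywhere.

For the second claim, let $q=257A^6$ and $J=qA^2$. We first choose $\theta\in(1/3,2/3)$ such that the numbers
\[
s_i=\sqrt{(i+\theta)/q},\qquad i=0,\ldots,J,
\]
are linearly independent over $\mathbb Q$. To see that this is possible, take a nonzero integer vector $(a_i)$, and let $i_0$ be its first nonzero index. The function $\theta\mapsto\sum_{i\ge i_0}a_i\sqrt{i+\theta}$ is analytic on $(-i_0,\infty)$, and its derivative is unbounded near $-i_0$. So it has only countably many zeros. In total, only countably many $\theta$ are excluded.

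On the circle $\R/q\Z$, the points at distance more than $q/8$ from both $i$ and $-i$ form a nonempty open set. By Kronecker's theorem, for all large $t$ there is $W\in[2\epsilon^{-1/2},\sqrt8\,\epsilon^{-1/2}]$ such that
\begin{equation}\label{eq:kron}
\dist\big(Ws_i,\ \{i,-i\}+q\Z\big)>q/8\qquad\text{for } i=0,\ldots,J.
\end{equation}
Define
\[
\Phi(z)=\frac{z-\theta}q+\frac{z^2}{W^2},\qquad f_1(y)=\frac58+\frac\epsilon2+\epsilon\,\Phi\!\left(\frac{e_1^\top(y-y_0)}\epsilon\right).
\]
The Hessian of $f_1$ is $he_1e_1^\top$ with $h=2/(\epsilon W^2)\in[1/4,1/2]$. On $B$, we have $|f_1-\frac58|\le1/64$ and $\|\nabla f_1\|\le1/8$. Let $d=A\epsilon^{1/2}$ and $\zeta=A^3\epsilon^{1/2}/4$, and take $t$ so large that $d\le1/8$ and $q\zeta<1/3$. Then $f_1\pm\varphi_d\in\cF_1(y_0,e_1)$ and $|\varphi_d|\le\epsilon\zeta$.

Every point of $\F^n\cap B$ lies in $y_0+\epsilon\Z^n$. So the two functions give the same data if
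\begin{equation}\label{eq:gap}
\dist(\Phi(z),\Z)>\zeta\qquad\text{for all integers } z\text{ with }|z|\le A\epsilon^{-1/2}.
\end{equation}
Suppose instead that $|\Phi(z)-j|\le\zeta$ for such a $z$ and some $j\in\Z$. Let $i=qj-z$. Then
\[
\left|\frac{z^2}{W^2}-\frac{i+\theta}q\right|\le\zeta.
\]
Since $0\le z^2/W^2\le A^2/4$ and $q\zeta<1/3$, we have $0\le i\le J$. Using $s_i\ge1/\sqrt{3q}$, we obtain
\[
\big||z|-Ws_i\big|\le\frac{W\zeta}{s_i}\le2A^3\sqrt q<\frac q8.
\]
But $|z|\equiv\pm i\pmod q$, which contradicts \eqref{eq:kron}. Thus \eqref{eq:gap} holds, and the error is at least $c_0d^2=c_0A^2\epsilon$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For functions with a Lipschitz Hessian, the familiar worst-case error $\epsilon^{2/3}$ of a simplex derivative cannot be improved if the blackbox makes arbitrary errors of order $\epsilon$, if only $\cO(n)$ evaluations are allowed, or if the Hessian may vanish. Rounding alone does not cause it. With correctly rounded values and a Hessian of rank at least two, $\cO(n\log(1/\epsilon))$ adaptive evaluations give the gradient with error $\cO(\sqrt n\,\epsilon)$. For fixed $n$, no deterministic algorithm improves the order of this error, or reaches it with a smaller order of evaluations.

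Three questions remain open. For rank one, the optimal worst-case error is $\cO(\epsilon^{8/9})$ and is not $\cO(\epsilon)$, and we have not determined its order. In the dependence on dimension, a factor $\sqrt n$ separates our upper and lower bounds on the error. Finally, the value of $t_0$ produced by our proof is well above $53$. A version with small constants, together with numerical tests, would show how much of the gain is available in standard formats.

\end{document}
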